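# ON THE CONVERSE OF THE BLOCKWISE BOOTSTRAP CENTRAL LIMIT THEOREM FOR STATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

Peligrad showed that the blockwise bootstrap of the mean can be asymptotically normal when the mean itself is not. We ask what a normal bootstrap limit does imply about the sample. The block length $l$ is assumed to grow by unit steps and to be regularly varying in the sample size $n$, with index in $(0,1)$. If the bootstrap law converges almost surely to $N(0,\sigma^2)$, then, with no moment or mixing assumption, the centered and normalized mean is tight and its limit laws have variance at most $\sigma^2$. If the strong mixing coefficients make $(n/l)\alpha_l$ bounded, convergence of the bootstrap in probability forces the central limit theorem with variance $\sigma^2$. There is a counterexample for every mixing rate at which this product tends to infinity. For empirical processes we prove the converse under the corresponding condition of absolute regularity. For rates $n^{-a}$ with $a<1$ and index below $1/(1+a)$, the bootstrapped empirical process can converge almost surely to the expected Gaussian process while the Kolmogorov–Smirnov statistic diverges.

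*AMS subject classifications.* Primary 62G09, 60F05; secondary 60F17, 60G10, 62G30.

*Key words and phrases.* Blockwise bootstrap, necessary conditions, empirical process, mixing sequences, sample mean.

## 0. Introduction.

For independent observations, a Gaussian limit for the bootstrap certifies a Gaussian limit for the statistic. This was proved by Giné and Zinn (1989) for the mean and by Giné and Zinn (1990) for empirical processes. For stationary observations one resamples $k$ blocks of length $l$, following Künsch (1989) and Liu and Singh (1992). Sufficient conditions for the validity of this method are given, among others, by Shao and Yu (1993), Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998).

Peligrad (1998, Remark 2.1) discovered that the Giné–Zinn converse fails for the blockwise bootstrap. She used a bounded sequence of Bradley (1989) which is strongly mixing at the rate $1/n$ and does not obey the central limit theorem (CLT). Its bootstrapped mean is almost surely asymptotically normal for block lengths $O(n^{1/2}\log^{-3}n)$. In the positive direction, Radulović (1996, 2012) showed that the two limit theorems are equivalent for strongly mixing sequences, provided $n(\bar X_n-EX_0)^2$ is uniformly integrable. Tewes, Politis and Nordman (2019, Theorem 2 and Remark 2) recover this from a general criterion for the normality of the bootstrap law. Under strong mixing, however, uniform integrability is already the main content of the CLT.

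Peligrad's example suggests a question which we have not found in the literature. Suppose we know only that the bootstrap has a Gaussian limit, for one sequence of block lengths. What follows for the sample, and does the Giné–Zinn converse return when the blocks are long enough?

We answer this for regularly varying block lengths [see (1.1)]. Half of the converse holds for every stationary sequence: an almost sure bootstrap limit never understates the limiting variance of the mean. The full converse holds, without moment assumptions, when $k\alpha_l$ is bounded, and it can fail when $k\alpha_l\to\infty$. For the rate $1/n$ the critical block length is $\sqrt n$, so Peligrad's example lies within a logarithmic factor of the boundary.

For empirical processes of absolutely regular sequences the same condition gives the converse. Below the threshold, for rates $n^{-a}$ with $a<1$, even the first half is lost. Bootstrap intervals can then be asymptotically exact at every point while the bootstrap confidence band has limiting coverage zero.

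## 1. Notations.

Let $\{X_i\}_{i\in Z}$ be a strictly stationary sequence of real random variables. Write
$$S_{li}=X_i+\cdots+X_{i+l-1},\qquad \bar X_{li}=S_{li}/l,\qquad S_l=S_{l1},\qquad \bar X_l=\bar X_{l1}.$$
Throughout the paper the block lengths $l=l_n\le n$ satisfy
$$l_{n+1}-l_n\in\{0,1\}\ \text{ for large } n,\qquad l_n \text{ is regularly varying with index }\theta\in(0,1).\tag{1.1}$$
An example is $l_n=\lfloor n^\theta\rfloor$. Put $k=k_n=\lfloor n/l\rfloor$ and $N(b)=\min\{n:l_n\ge b\}$. Then $l_{N(b)}=b$ for large $b$, the function $N$ is regularly varying with index $1/\theta$, and $N(l_n)\sim n$.

As in Peligrad (1998), we use the circular scheme of Politis and Romano (1992) and Shao and Yu (1993). Let $\tilde S_{li}$, $1\le i\le n$, be the block sums of the periodically extended sample $X_1,\dots,X_n$. Let $T_1,\dots,T_k$ be i.i.d. uniform on $\{1,\dots,n\}$ and independent of the data. Define
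$$y_{ni}=\frac{\tilde S_{li}-l\bar X_n}{\sqrt n},\qquad Z_n^*=\sum_{j=1}^k y_{nT_j},\qquad V_n=\frac1l\sum_{i=1}^n y_{ni}^2 .\tag{1.2}$$
If $n=kl$, then $Z_n^*=\sqrt n(\bar X_n^*-\bar X_n)$. A star on $P$, $E$ or var denotes conditioning on the data, and $\operatorname{var}^*Z_n^*=(kl/n)V_n$. The bootstrap CLT is the statement
$$\mathscr L^*(Z_n^*)\to N(0,\sigma^2),\tag{1.3}$$
where $\sigma\ge0$ is nonrandom. It holds almost surely, or in probability, if the Prokhorov distance tends to zero in that sense.

If $0\le X_0\le1$ has distribution function $F$, put $B_n(t)=n^{-1/2}\sum_{i\le n}(I(X_i\le t)-F(t))$. Let $B_n^*(t)$ be $Z_n^*$ computed from the variables $I(X_i\le t)$. Both processes are viewed in $D[0,1]$.

DEFINITION 1.1. Let $\mathscr A=\sigma(X_i;\,i\le0)$ and $\mathscr B_n=\sigma(X_i;\,i\ge n)$. The strong mixing coefficient is
$$\alpha_n=\sup\{|P(AB)-P(A)P(B)|:\ A\in\mathscr A,\ B\in\mathscr B_n\}.$$
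The absolute regularity coefficient $\beta_n$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ and the product of their laws. One has $\alpha_n\le\beta_n$.

We write $[x]_c=\max(-c,\min(x,c))$ for a number $x$, and $\|x\|_\delta=\sup_{|s-t|\le\delta}|x(s)-x(t)|$ for a function $x$. The letters $C$ and $c$ may denote different constants in different places.

Section 2 states the results and Section 3 collects four lemmas. The converse theorems are proved in Section 4, and the examples are constructed in Section 5.

## 2. Results.

Condition (1.1) is assumed in all statements. We begin with the part of the converse that needs no mixing rate and no moments.

THEOREM 2.1. *Assume that either*

(a) *(1.3) holds almost surely, or*

(b) *(1.3) holds in probability and $\alpha_n\to0$.*

*Then there is a shift invariant random variable $\mu$ such that $\sqrt n(\bar X_n-\mu)$ is tight, and each of its limit laws has mean $0$ and variance at most $\sigma^2$.*

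For ergodic sequences $\mu$ is constant, and it equals $EX_0$ when this exists. If $\sigma>0$, the interval $\bar X_n\pm z\sigma/\sqrt n$ therefore has asymptotic coverage at least $1-z^{-2}$, whether or not the CLT holds. In (b), mixing cannot be weakened to ergodicity.

PROPOSITION 2.1. *For every $\sigma\ge0$ there is a bounded, centered, stationary ergodic sequence for which (1.3) holds in probability, while $n^\varepsilon|\bar X_n|\to\infty$ in probability for every $\varepsilon>0$.*

The next two theorems determine when the whole converse is true.

THEOREM 2.2. *Assume*
$$\sup_n k_n\alpha_{l_n}<\infty .\tag{2.1}$$
*If (1.3) holds in probability, then $\sqrt n(\bar X_n-\mu)\to_{\mathscr D}N(0,\sigma^2)$ for a constant $\mu$.*

THEOREM 2.3. *Let $a_n>0$ be nonincreasing with $k_na_{l_n}\to\infty$, and let $0\le\tau<\sigma$. There is a stationary sequence of centered, uncorrelated variables of variance $\sigma^2$, with $\beta_n\le a_n$, such that (1.3) holds in probability and*
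$$S_n/\sqrt n\to_{\mathscr D}N(0,\tau^2).$$
*If $k_na_{l_n}\ge n^\delta$ for some $\delta>0$ and all large $n$, the sequence can be chosen so that (1.3) holds almost surely. If $a_n=n^{-a}$ with $0<a<1$, it can also be chosen bounded.*

REMARK 2.1. Bradley's sequence has $\alpha_n=O(1/n)$ and its normalized sums have no nondegenerate normal limit. By Theorem 2.2, its bootstrapped mean has no such limit either, even in probability, when $l_n\ge c\sqrt n$ satisfies (1.1).

We turn to empirical processes.

THEOREM 2.4. *Assume $0\le X_0\le1$ and $\sup_nk_n\beta_{l_n}<\infty$. Suppose the conditional law of $B_n^*$ converges in probability to the law of a centered Gaussian process $B$ with continuous paths. Then $B_n\to_{\mathscr D}B$ in $D[0,1]$.*

THEOREM 2.5. *Let $0<a<1$ and $\theta<1/(1+a)$. There is a stationary sequence, uniformly distributed on $[0,1]$, with $\beta_n=O(n^{-a})$ and the following properties. The series*
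$$\sum_{i=-\infty}^\infty\operatorname{cov}(I(X_0\le s),I(X_i\le t))\tag{2.2}$$
*converges absolutely and is the covariance of a centered Gaussian process $B$ with continuous paths. Moreover:*

(i) *the conditional law of $B_n^*$ converges almost surely to the law of $B$;*

(ii) *the finite-dimensional distributions of $B_n$ converge to those of $B$;*

(iii) *$P(\sup_t|B_n(t)|>n^\varepsilon)\to1$ for some $\varepsilon>0$.*

By (i), the bootstrap quantiles of the Kolmogorov–Smirnov statistic remain bounded. By (iii), the resulting confidence band contains $F$ with probability tending to zero. Thus Theorem 2.1 has no analogue for the supremum norm.

For power rates, Theorems 2.2–2.5 combine as follows.

COROLLARY 2.1. *Let $l_n=\lfloor n^\theta\rfloor$ with $0<\theta<1$, and let $a>0$. The bootstrap CLT implies the CLT with the same variance, for all stationary sequences with $\beta_n=O(n^{-a})$, if and only if*
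$$\theta\ge\frac1{1+a}.$$
*This holds for either mode of convergence in (1.3). For $a<1$, the same inequality is necessary and sufficient for the implication in Theorem 2.4 to hold for all such sequences with values in $[0,1]$.*

REMARK 2.2. For $a>1$ and continuous $F$, the empirical process converges regardless of the bootstrap [Rio (2000), Chapter 7]. We do not know whether $\beta$ can be replaced by $\alpha$ in Theorem 2.4. Theorems 2.2 and 2.3 do not cover irregular rates for which $k_na_{l_n}$ is unbounded but does not tend to infinity.

## 3. Preliminary results.

Put $w_{ni}=\sqrt{n/l}\,y_{ni}$. For $i\le n-l+1$ this equals $\sqrt l(\bar X_{li}-\bar X_n)$.

LEMMA 3.1. *If (1.3) holds almost surely (in probability), then for all $\varepsilon,R>0$, almost surely (in probability),*
$$\frac1l\#\{i\le n:|y_{ni}|>\varepsilon\}\to0,\qquad \frac1l\sum_{i=1}^n[y_{ni}]_\varepsilon^2\to\sigma^2,\tag{3.1}$$
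$$\frac1n\sum_{i=1}^n[w_{ni}]_R^2\le\sigma^2+o(1),\qquad \Big|\frac1n\sum_{i=1}^n[w_{ni}]_R\Big|\le\frac{\sigma^2}R+o(1).\tag{3.2}$$

PROOF. By passing to subsequences, it suffices to treat a fixed trajectory. Let $\varphi_n$ be the characteristic function of $y=y_{nT_1}$. Since $\varphi_n^k$ converges locally uniformly to a function without zeros, $\varphi_n\to1$ and the array is null. The normal convergence criterion [Kallenberg (2002), Theorem 5.15] then gives
$$kP^*(|y|>\varepsilon)\to0,\qquad kE^*yI(|y|\le1)\to0,\qquad k\operatorname{var}^*\big(yI(|y|\le1)\big)\to\sigma^2.$$
These imply (3.1) and $l^{-1}\sum_i[y_{ni}]_1\to0$. With $R'=\sqrt{n/l}$, it follows that $n^{-1}\sum_i[w_{ni}]_{R'}^2\to\sigma^2$ and $n^{-1}\sum_i[w_{ni}]_{R'}\to0$. For $R\le R'$ we have $|[w]_{R'}-[w]_R|\le[w]_{R'}^2/R$, and (3.2) follows. □

The next lemma uses the telescoping argument of Hyers (1941).

LEMMA 3.2. *Let $c_b$ be real numbers such that, for each integer $p\ge2$, we have $|c_{pb}-c_b|\le C_pb^{-1/2}$ for all large $b$. Then there is $\mu$ such that $|c_b-\mu|\le4C_2b^{-1/2}$ for all large $b$.*

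PROOF. The case $p=2$ shows that $\mu_b=\lim_jc_{2^jb}$ exists and that $|c_b-\mu_b|\le4C_2b^{-1/2}$ for large $b$. The general case gives $\mu_{pb}=\mu_b$. Hence $\mu_b=\mu_{bb'}=\mu_{b'}$. □

LEMMA 3.3. *Let $g_1,\dots,g_r$ be real functions of the observations in successive time intervals which are at distance at least $q$ from one another. If $|g_j|\le c$, then*
$$E\Big|\sum_j(g_j-Eg_j)\Big|\le\Big(\sum_jEg_j^2\Big)^{1/2}+4rc\,\alpha_q,\tag{3.3}$$
$$\Big|E\prod_je^{itg_j}-\prod_jEe^{itg_j}\Big|\le16|t|\,rc\,\alpha_q.\tag{3.4}$$

PROOF. We use $|\operatorname{cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha_q$, with 16 in place of 4 for complex variables [Ibragimov and Linnik (1971), Theorem 17.2.1]. Let $d_j=E(g_j\mid g_1,\dots,g_{j-1})-Eg_j$. Then $E|d_j|=\operatorname{cov}(g_j,\operatorname{sign}d_j)\le4c\alpha_q$, and the variables $g_j-Eg_j-d_j$ are martingale differences. This gives (3.3). For (3.4), remove one factor at a time and apply the covariance inequality to $e^{itg_j}-1$, which is bounded by $c|t|$. □

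The last lemma will verify the bootstrap CLT in the examples. In it, $S_h$, $y_{ni}$ and $V_n$ are computed from $\{Y_i\}$.

LEMMA 3.4. *Let $\{Y_i\}$ be stationary, centered and $M$-dependent, with $M\ge l$ and $|Y_i|\le n$. Let $K\ge1$ and $D\ge\sqrt l$ satisfy*
$$ES_l^2\le Kl,\qquad P(|S_h|>D)\le n^{-20}\quad(1\le h\le l).$$
*Put $\Delta=MD^2/(nl)$ and let $8\le x\le1/\Delta$. Outside an event of probability $4e^{-x}+n^{-18}$,*
$$\max_i|y_{ni}|\le4\sqrt\Delta,\qquad |V_n-ES_l^2/l|\le C_K\sqrt{x\Delta}.$$

PROOF. Outside an event of probability $n^{-18}$, every sum of at most $l$ consecutive sample values is at most $D$ in modulus. Then $|\tilde S_{li}|\le2D$. Since $l\bar Y_n$ is the average of the $\tilde S_{li}$, we get $|y_{ni}|\le4D/\sqrt n\le4\sqrt\Delta$. Also
$$V_n=\frac1{nl}\sum_i\tilde S_{li}^2-\Big(\frac1{n\sqrt l}\sum_i\tilde S_{li}\Big)^2 .$$
The $l-1$ wrapped blocks contribute $O(\Delta)$ to each of the two averages.

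For $i\le n-l+1$ put $z_i=[S_{li}]_D/\sqrt l$. Both $z_i$ and $z_i^2$ are bounded by $D^2/l$ and have variance at most $KD^2/l$. The clipping changes their expectations by at most $n^{-16}$.

Split the indices into residue classes modulo $2M$. Since $M\le n\Delta\le n/8$, each class contains at least $n/(4M)$ terms, and these are independent. By convexity of the exponential function [Hoeffding (1963), Section 5], the full average satisfies Bernstein's inequality for an average of $n/(4M)$ independent terms. Thus, outside an event of probability $4e^{-x}$, the averages of $z_i$ and of $z_i^2$ are within $C(\sqrt{Kx\Delta}+x\Delta)$ of their means. As $l/n\le\Delta$, the lemma follows. □

## 4. Proofs of Theorems 2.1, 2.2 and 2.4.

The main idea is that every large sample size $b$ is also a block length, namely at sample size $N(b)$.

### 4.1. Proof of Theorem 2.1.

Put $c_b=\bar X_{N(b)}$. By (3.2), for each $R>0$,
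$$\#\{i\le N(b)-b+1:\ |\bar X_{bi}-c_b|>Rb^{-1/2}\}\le(\sigma^2+1)R^{-2}N(b).\tag{4.1}$$
In case (a) this holds almost surely for all large $b$. In case (b) it holds with probability tending to 1.

*Tightness in case* (a). Fix $p\ge2$. Since $N(pb)/N(b)\to p^{1/\theta}$, there is a nonrandom $R_p$ so large that (4.1), applied to $b$ and to $pb$, leaves an index $i\le N(b)-pb+1$ with
$$|\bar X_{b,i+ub}-c_b|\le R_pb^{-1/2}\quad(0\le u<p),\qquad |\bar X_{pb,i}-c_{pb}|\le R_pb^{-1/2}.$$
As $\bar X_{pb,i}$ is the average of the $\bar X_{b,i+ub}$, we get $|c_{pb}-c_b|\le2R_pb^{-1/2}$ for large $b$. By Lemma 3.2, almost surely $c_b$ has a limit $\mu$, and $|c_b-\mu|\le8R_2b^{-1/2}$ eventually.

Consequently, the proportion of indices $i\le N(b)-b+1$ with $\sqrt b|\bar X_{bi}-\mu|>R+8R_2$ has upper limit at most $(\sigma^2+1)/R^2$. This property determines $\mu$ and is unaffected by shifting the trajectory, so $\mu$ is invariant. Taking expectations and using stationarity, we obtain
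$$\limsup_bP(\sqrt b|\bar X_b-\mu|>R+8R_2)\le(\sigma^2+1)/R^2 .$$

*Tightness in case* (b). We use the variance bound behind subsampling [Politis and Romano (1994)]. Let $0<\eta<1/2$, and let $q^-\le q^+$ be quantiles of $\bar X_b$ of orders $\eta$ and $1-\eta$. The proportion of $i\le N(b)-b+1$ with $\bar X_{bi}\le q^-$ has mean at least $\eta$ and variance $O(b/N(b)+\alpha_b)\to0$. So it exceeds $\eta/2$ with probability tending to 1. The same is true of the proportion with $\bar X_{bi}\ge q^+$.

Choose $R$ with $(\sigma^2+1)R^{-2}=\eta/4$. Then (4.1) shows that $q^+-q^-\le2Rb^{-1/2}$ for large $b$. Hence $\sqrt b(\bar X_b-c_b')$ is tight, where $c_b'$ is a median of $\bar X_b$. Since $\bar X_{pb}$ is an average of $p$ variables distributed as $\bar X_b$, it follows that $c'_{pb}-c'_b=O(b^{-1/2})$ for each $p$. Lemma 3.2 gives a constant $\mu$ for which $\sqrt b(\bar X_b-\mu)$ is tight.

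*The limit laws.* Replacing $X_i$ by $X_i-\mu$ preserves stationarity and does not change the bootstrap, so assume $\mu=0$. By tightness, $\sqrt b\,\bar X_{N(b)}\to0$ in probability. Therefore, with $n=N(b)$, we may replace $w_{ni}$ by $S_{bi}/\sqrt b$ in (3.2), at the cost of an error tending to 0 in probability. The averages are bounded, so taking expectations gives
$$\limsup_bE[S_b/\sqrt b]_R^2\le\sigma^2,\qquad\limsup_b\big|E[S_b/\sqrt b]_R\big|\le\sigma^2/R .$$
Pass to a limit law and let $R\to\infty$. □

Assume now the hypotheses of Theorem 2.2. Theorem 2.1(b) applies, and we take $\mu=0$. Put
$$A=\sup_b\frac{N(b)\alpha_b}b<\infty,\qquad v(b,x)=\frac1bE[S_b]_x^2 .$$
The next lemma turns statements about one trajectory into statements about the law of a block.

LEMMA 4.1. *For all $\varepsilon,K>0$,*
$$b^{-1}\#\{i\le KN(b):|S_{bi}|>\varepsilon N(b)^{1/2}\}\to0\quad\text{in probability}.\tag{4.2}$$
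*Moreover,*
$$\lim_{\varepsilon\to0}\limsup_{b\to\infty}\big|v(b,\varepsilon N(b)^{1/2})-\sigma^2\big|=0.\tag{4.3}$$

PROOF. Let $n=N(b)$, $n'=n-b+1$ and $x_i=S_{bi}/\sqrt n$. For $i\le n'$ we have $x_i-y_{ni}=b\bar X_n/\sqrt n=O_P(b/n)$. The first part of (3.1) gives (4.2) for the range $i\le n'$. By stationarity it extends to a bounded number of translates of this range.

For any $\varepsilon'>0$, the wrapped blocks contribute at most $\varepsilon'^2+\varepsilon^2b^{-1}\#\{i:|y_{ni}|>\varepsilon'\}$ to the second expression in (3.1), so they are negligible. Replacing $y_{ni}$ by $x_i$ changes the square root of that expression by $O_P(\sqrt{b/n})$. Hence
$$G:=b^{-1}\sum_{i\le n'}[x_i]_\varepsilon^2\to\sigma^2\quad\text{in probability}.$$

Write $v=v(b,\varepsilon\sqrt n)$, so that $EG=(n'/n)v$. Split the indices into $2b$ residue classes, each of size at most $n/b$. Apply (3.3) to each class, with $c=\varepsilon^2$ and $q=b$. Since $E[x_i]_\varepsilon^4\le\varepsilon^2bv/n$, we get
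$$E|G-EG|\le2\varepsilon\sqrt v+8A\varepsilon^2 .$$
With probability at least $1/2$, $|G-EG|$ is at most twice this bound. Therefore
$$|(n'/n)v-\sigma^2|\le4\varepsilon\sqrt v+16A\varepsilon^2+o(1).$$
This shows first that $v$ is bounded, and then that (4.3) holds. □

### 4.2. Proof of Theorem 2.2.

We use Bernstein's big and small blocks. The usual error term is only bounded here, and clipping will make it vanish.

Fix $0<\rho<1$, and put $q=\lfloor\rho l\rfloor$ and $r=\lfloor n/(l+q)\rfloor$. Divide $\{1,\dots,n\}$ into $r$ alternating pairs of blocks of lengths $l$ and $q$, and a remainder shorter than $l+q$. By tightness, the remainder contributes $o_P(\sqrt n)$ to $S_n$. Since $N(l)\sim n$ and $N(q)\sim\rho^{1/\theta}n$, we have $r\alpha_q=O(1)$.

For $b\in\{l,q\}$ and $1\le u\le l+q$, consider the event
$$E_u=\Big\{\max_{0\le j<r}|S_{b,u+j(l+q)}|>\varepsilon\sqrt n\Big\}.$$
These events have the same probability. The proportion of them that occur is at most $\min(1,b^{-1}\#\{i\le n:|S_{bi}|>\varepsilon\sqrt n\})$. Thus $P(E_1)\to0$ by (4.2).

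By (4.3) and the monotonicity of $v(b,\cdot)$, we can choose $\varepsilon_n\to0$ so slowly that the following three statements hold:

- with probability tending to 1, all $2r$ block sums are at most $\varepsilon_n\sqrt n$ in modulus;
- $v(b,\varepsilon_n\sqrt n)\to\sigma^2$ for $b=l$ and for $b=q$;
- $\varepsilon_n\sqrt{n/l}\to\infty$.

Let $g_j$ and $g_j'$ be the big and small block sums, divided by $\sqrt n$ and clipped at $\varepsilon_n$. Then
$$\frac{S_n}{\sqrt n}=\sum_jg_j+\sum_jg_j'+o_P(1),\qquad rEg_1^2\to\frac{\sigma^2}{1+\rho},\qquad rEg_1'^2\to\frac{\rho\sigma^2}{1+\rho}.$$
By (3.3), $\limsup E|\sum_j(g_j'-Eg_j')|\le\sigma\sqrt\rho$.

The variables $\sqrt r\,g_1$ are bounded in $L^2$, and by Theorem 2.1 their limit laws have mean zero. Hence $\sqrt r\,Eg_1\to0$ and $r\operatorname{var}g_1\to\sigma^2/(1+\rho)$. The bound in (3.4) is $O(\varepsilon_n)$. So Lindeberg's theorem gives
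$$\sum_j(g_j-Eg_j)\to_{\mathscr D}N\big(0,\sigma^2/(1+\rho)\big).$$
It follows that
$$\limsup_n\Big|\,\big|Ee^{itS_n/\sqrt n}\big|-e^{-\sigma^2t^2/(2+2\rho)}\Big|\le\sigma\sqrt\rho\,|t|.$$
Let $\rho\to0$. The characteristic function of any limit law of $S_n/\sqrt n$ has modulus $e^{-\sigma^2t^2/2}$. By Cramér's decomposition theorem this law is normal with variance $\sigma^2$, and by Theorem 2.1 its mean is zero. □

### 4.3. Proof of Theorem 2.4.

Theorem 2.2, applied to the bounded sequences $\sum_u\lambda_uI(X_i\le t_u)$, gives convergence of the finite-dimensional distributions. By Theorem 15.5 of Billingsley (1968), it remains to prove that
$$\lim_{\delta\to0}\limsup_nP(\|B_n\|_\delta>\varepsilon)=0\qquad\text{for all }\varepsilon>0.\tag{4.4}$$
By hypothesis, the unconditional probabilities $Q_n(\delta,\varepsilon)=P(\|B_n^*\|_\delta>\varepsilon)$ have this property.

Let $B_n'$ be the empirical process of an independent copy of the sequence. Let $G_{b,r}$ be a sum of $r$ independent copies of $\sqrt b(B_b-B_b')$. We shall use the fact that the joint law of $s$ blocks at mutual distance at least $q$ is within $s\beta_q$ of the product law in total variation [Eberlein (1984)].

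*Step* 1. Fix an integer $K\ge1$ and put $r_n=\lfloor k/(100K)\rfloor$. We claim that, uniformly in $1\le r\le r_n$,
$$P(\|G_{l,r}\|_\delta>2\varepsilon\sqrt n)\le4Q_n(\delta,\varepsilon)+2r\beta_{Kl}+o(1).\tag{4.5}$$
Draw two independent sets of starting points $(T_j)$ and $(T_j')$ from the same sample. The difference of the two versions of $\sqrt nB_n^*$ is $\sum_{j\le k}D_j$, where $D_j$ is the difference of the counting functions of the blocks at $T_j$ and $T_j'$. Thus $P(\|\sum_jD_j\|_\delta>2\varepsilon\sqrt n)\le2Q_n(\delta,\varepsilon)$.

Examine $j=1,\dots,k$ in turn. Accept $j$ if its two blocks do not wrap around and are at distance at least $Kl$ from each other and from all blocks accepted earlier. Stop after $r$ acceptances. At most $8rKl+l\le0.08n+l$ starting points are forbidden to any block. So, for large $n$, each index is accepted with conditional probability at least $1/2$, and $r$ indices are found with probability $1-o(1)$.

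Acceptance depends only on the unordered pairs $\{T_j,T_j'\}$. Given these pairs and the data, the $D_j$ are independent and symmetric. Hence the seminorm of the accepted subsum exceeds a given level with at most twice the probability that the seminorm of the whole sum does. Finally, given starting points for which $r$ indices are accepted, the law of this subsum is within $2r\beta_{Kl}$ of the law of $G_{l,r}$. This proves (4.5).

*Step* 2. Divide $\{1,\dots,n\}$ into $k-1$ blocks of length $l$ and a last block of length $b\in[l,2l)$. Sort the first $k-1$ blocks by their number modulo $K+1$, and subdivide each class. For large $n$ this yields at most $202K$ groups, each consisting of at most $r_n$ blocks at mutual distance at least $Kl$.

The contribution of a group of $r$ blocks to $\sqrt n(B_n-B_n')$ has law within $2r\beta_{Kl}$ of that of $G_{l,r}$. The last block contributes a copy of $G_{b,1}$, to which (4.5) applies at sample size $N(b)=O(n)$. Summing over the groups, we obtain for every $\varepsilon>0$
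$$\lim_{\delta\to0}\limsup_nP(\|B_n-B_n'\|_\delta>\varepsilon)\le9\limsup_nk\beta_{Kl}\le CK^{1-1/\theta}.$$
The last inequality holds, with $C$ independent of $K$, because $\beta_{Kl}\le CKl/N(Kl)$ and $N(Kl)\sim K^{1/\theta}n$. Letting $K\to\infty$ shows that the left side is zero.

*Step* 3. Let $\varepsilon<1/3$. By Step 2 and Fubini's theorem, there are $\delta>0$ and nonrandom functions $c_n$ with $P(\|B_n-c_n\|_\delta>\varepsilon)<\varepsilon$ for all large $n$. Since $\sqrt2B_{2n}$ is the sum of two processes distributed as $B_n$, we have $\|\sqrt2c_{2n}-2c_n\|_\delta\le4\varepsilon$. Equivalently,
$$\big\|c_{2n}/\sqrt{2n}-c_n/\sqrt n\big\|_\delta\le2\varepsilon/\sqrt n .$$
The Glivenko–Cantelli theorem for ergodic sequences gives $\|c_n\|_\delta/\sqrt n\to0$. Summing along $n,2n,4n,\dots$ yields $\|c_n\|_\delta\le7\varepsilon$. Hence $P(\|B_n\|_\delta>8\varepsilon)<\varepsilon$ for large $n$, which proves (4.4). □

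## 5. Proofs of Theorems 2.3 and 2.5 and of Proposition 2.1.

The first two examples superpose rare disturbances on infinitely many time scales, in the manner of Herrndorf (1983) and Bradley (1989). Here the scales must be matched to the block length.

Given an integer $m$ and $0<r\le1/(2m)$, let $\chi_s$, $s\in Z$, be i.i.d. Bernoulli variables with mean $r$. Call $\{s,\dots,s+m-1\}$ an *episode* if $\chi_s=1$ and $\chi_{s-1}=\cdots=\chi_{s-m+1}=0$. Episodes are disjoint, and one starts at a given time with probability $p=r(1-r)^{m-1}\in[r/2,r]$. Every time $s$ carries an independent fair sign, and possibly a further independent mark. These are attached to the episode starting at $s$.

We use independent systems of this kind, called *levels*, with parameters $(m_j,r_j,p_j)$ and increasing $m_j$. The variable $X_i$ will be a fixed function of an i.i.d. noise variable at time $i$, of the marks of the episodes containing $i$, and of the position of $i$ in them. The sequence is then stationary. If only the levels $j\le J$ are kept, it is $2m_J$-dependent. Furthermore,
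$$\beta_n\le4\sum_{j:\,2m_j>n}m_jr_j .\tag{5.1}$$
Indeed, setting all $\chi_s$ with $s\le0$ equal to zero makes $(X_i)_{i\ge n}$ independent of the original past. It changes $(X_i)_{i\ge n}$ only if, at some level, $\chi_s=1$ for some $n-2m_j<s\le0$. The coefficient $\beta_n$ is at most twice the probability of this event.

### 5.1. Proof of Theorem 2.3.

*The parameters.* Let $m_j=2^{j+1}$, $j\ge0$. We need rates $r_j$ such that the limit points of $r_{j+1}/r_j$ lie in a compact subset of $(0,1/2)$, and
$$m_jr_j\le c\,a_{2m_j},\qquad N(m_j)r_j\to\infty.\tag{5.2}$$
By hypothesis $e_j=N(2m_j)a_{2m_j}/(2m_j)\to\infty$. Take $0<\kappa<1/\theta-1$ and put
$$\lambda_j=\inf_ie_i2^{\kappa(j-i)^+},\qquad r_j=c\lambda_j/N(2m_j).$$
Then $\lambda_j\le e_j$, $\lambda_j\to\infty$ and $1\le\lambda_{j+1}/\lambda_j\le2^\kappa$, so all the requirements are met. When $a_n=n^{-a}$, we take instead $r_j=cm_j^{-1-a}$.

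If $k_na_{l_n}\ge n^\delta$, then with either choice $N(m_j)r_j$ grows at least geometrically. For $c$ small, (5.1) and (5.2) give $\beta_n\le a_n$.

*The sequence.* On a level $j$ episode with sign $\epsilon$, let $W_j(i)$ equal $\epsilon p_j^{-1/2}/m_j$ in the first half and the opposite value in the second half. Outside the episodes let $W_j(i)=0$. With independent fair signs $\xi_i$, define
$$X_i=\tau\xi_i+(\sigma^2-\tau^2)^{1/2}\sum_jW_j(i).$$
Almost surely the sum has finitely many nonzero terms. If $r_j=cm_j^{-1-a}$ with $a<1$, then $\sum_jp_j^{-1/2}/m_j<\infty$ and $X_i$ is bounded.

Let $K_j(t)=|2^{-j}\sum_{0\le u<2^j}e^{iut}|^2$. The sequence $W_j$ is a Haar filter applied to an orthonormal sequence. Its spectral density with respect to $dt/2\pi$ is
$$K_j(t)\sin^2(2^{j-1}t)=K_j(t)-K_{j+1}(t).$$
Now $K_0=1$ and $K_j$ has integral $2^{-j}$. So the $X_i$ are uncorrelated with variance $\sigma^2$, and $\sum_{j>J}W_j(0)$ has variance $1/m_J$.

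The sum of $W_j$ over an interval is at most $p_j^{-1/2}$ in modulus. It vanishes unless an episode contains an endpoint of the interval. Since $\sum_jm_jr_j<\infty$, the partial sums of $\sum_jW_j$ are tight. Hence $S_n/\sqrt n\to_{\mathscr D}N(0,\tau^2)$.

*The bootstrap.* Let $2^{u-1}<n\le2^u$ and $L=l_{2^u}$, so that $L/l$ is bounded. For a number $\Lambda=\Lambda_u\to\infty$ to be chosen, define $j_0$ and $J$ by $L\le m_{j_0}<2L$ and $\Lambda L\le m_J<2\Lambda L$. Write $X=X'+X''$, where $X''$ collects the levels above $J$.

By the Cauchy–Schwarz inequality, the quantity $V_n$ computed from $X''$ is at most
$$\frac ln\sum_{i\le n}X_i''^2\le2^{1-u}L\sum_{i\le2^u}X_i''^2.\tag{5.3}$$
The right side depends on $n$ only through $u$, and its expectation is at most $2\sigma^2/\Lambda$. In the same way, a block sum of $X''$ has variance at most $\sigma^2l/\Lambda$. So a block sum of $X'$ has variance $(\sigma^2+o(1))l$.

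Apply Lemma 3.4 to $X'$, with $M=2m_J$ and $D=C(r_J^{-1/2}+\sqrt{l\log n})$. The tail condition follows from $\sum_{j\le J}p_j^{-1/2}\le Cr_J^{-1/2}$ and from Hoeffding's inequality for the $\xi_i$. The ratio $N(m_{j_0})/n$ is bounded, and $r_J\ge c\Lambda^{-C_1}r_{j_0}$ for some constant $C_1>0$. Therefore
$$\Delta\le C\Lambda^{1+C_1}\eta_u,\qquad\text{where }\ \eta_u=\frac1{N(m_{j_0})r_{j_0}}+uL2^{-u}\to0 .$$
Choose $\Lambda=\eta_u^{-1/(2+C_1)}$ and $x=\Lambda^{1/2}$. Then $\Delta\le C/\Lambda$, and also $|X_i'|\le D\le n$ for large $n$. Outside an event of probability $4e^{-\sqrt\Lambda}+n^{-18}$, the sequence $X'$ has $\max_i|y_{ni}|=o(1)$ and $V_n=\sigma^2+o(1)$.

The statistic $Z_n^*$ is linear in the data. Lindeberg's theorem for $X'$ and (5.3) for $X''$ thus give (1.3) in probability.

If $k_na_{l_n}\ge n^\delta$, then $\Lambda_u$ grows at least geometrically. The exceptional probabilities are then summable in $n$, and the expectations of the right side of (5.3) are summable in $u$. So (1.3) holds almost surely. □

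### 5.2. Proof of Theorem 2.5.

*The sequence.* Since $1/(1+a)+\theta a<1$, we can choose $d$ and $\nu$ with
$$\frac{1-a}3<d<\frac{1-a}2,\qquad\nu>\frac1{1+a},\qquad\nu+\theta(1-2d)<1.\tag{5.4}$$
Put $\kappa=3-(1-a)/d\in(0,1)$. For $j\ge1$ let
$$w_j=2^{-j},\qquad m_j=\lceil2^{j/d}\rceil,\qquad r_j=m_j^{-1-a}/2,\qquad\pi_j=1/(2j^2).$$
Mark each level $j$ episode $e$ with a dyadic cell of length $w_j$, chosen uniformly in $[0,1]$. Let $H_e$ equal $1$ on the left half of this cell, $-1$ on its right half and $0$ elsewhere. Write $j(e)$ for the level of $e$ and $\epsilon_e$ for its sign. Call the collection of all marked episodes the *environment*.

Given the environment, let the $X_i$ be independent with densities
$$1+\sum_{e\ni i}\pi_{j(e)}\epsilon_eH_e\in[0,2].$$
We realize them by applying the quantile transform to i.i.d. uniform variables. Because of the signs, $X_i$ is uniform. By (5.1), $\beta_n=O(n^{-a})$. Let $X^{(J)}$ be the sequence obtained in the same way from the levels $j\le J$.

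For an interval $I$, let $s_j(I)$ be the mean of $(\int_IH_e)^2$ over the cell of a level $j$ episode. Only cells containing an endpoint of $I$ contribute, so $s_j(I)\le2w_j\min(w_j,|I|)^2$. For $i\ne0$,
$$\operatorname{cov}(I(X_0\in I),I(X_i\in I))=\sum_j\pi_j^2p_j(m_j-|i|)^+s_j(I)\ge0.$$
Since $p_jm_j^2\le Cw_j^{\kappa-3}$, the sum $\Gamma(I)$ of the covariances over all $i\in Z$ satisfies
$$\Gamma(I)\le|I|+C\sum_jw_j^{\kappa-2}\min(w_j,|I|)^2\le C|I|^\kappa.\tag{5.5}$$
The same calculation for two intervals shows that (2.2) converges absolutely. The corresponding Gaussian process has increments of variance $\Gamma((s,t])$, so it has continuous paths by Kolmogorov's criterion.

*Proof of* (ii). Conditioning on the environment gives
$$\frac1nE\Big(\sum_{i\le n}\big(I(X_i\le t)-I(X_i^{(J)}\le t)\big)\Big)^2\le\sum_{j>J}m_jr_j+C\sum_{j>J}w_j^\kappa .$$
The first sum bounds the conditional variance and the second the conditional mean. The bound tends to 0 as $J\to\infty$. Thus (ii) follows from the CLT for the finitely dependent sequences $X^{(J)}$.

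*Proof of* (iii). Choose $j=j(n)$ so that $nr_j$ is of exact order $\log n$. Then $m_j$ is of order $(n/\log n)^{1/(1+a)}$. With probability tending to 1, some level $j$ episode $e$ lies inside $[1,n]$. The probability that two level $j$ episodes meeting $[1,n]$ share a cell is $O(w_j\log^2n)\to0$.

Suppose that $e$ exists and that no cell is shared. Distinct Haar functions are orthogonal. So, given the environment, $\sum_{i\le n}H_e(X_i)$ has mean $\pm\pi_jm_jw_j$ and variance at most $2n$. This sum is $\sqrt n$ times a second difference of $B_n$, whence
$$4\sup_t|B_n(t)|\ge\pi_jm_jw_j/\sqrt n-O_P(1).$$
Now $m_jw_j$ is of order $m_j^{1-d}$, and $(1-d)/(1+a)>1/2$ by (5.4). This proves (iii).

*Proof of* (i). For $2^{u-1}<n\le2^u$, let $J$ be the largest index with $m_J\le2^{u\nu}$. An episode of a higher level meets $[1,2^u]$ with probability at most $\sum_{j>J}r_j(2^u+m_j)$. This is summable in $u$ because $\nu(1+a)>1$. Almost surely, therefore, the sample coincides with that of $X^{(J)}$ for all large $n$.

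We apply Lemma 3.4 to $Y_i=I(X_i^{(J)}\in I)-|I|$, with $M=\lceil2^{u\nu+1}\rceil$. The variance of a block sum of length $l$, divided by $l$, is at most $\Gamma(I)$ and tends to $\Gamma(I)$.

To check the tail condition, consider a sum over at most $l$ consecutive times. By Hoeffding's inequality, it is within $C\sqrt{l\log n}$ of its conditional mean, except with probability $n^{-21}$. The conditional mean is $\sum_e\epsilon_e\pi_{j(e)}c_e\int_IH_e$, where $c_e$ is the number of these times lying in $e$. Episodes of one level are disjoint and $d<1/2$, so the sum of the squared coefficients of the signs is at most
$$\sum_j\pi_j^2\,l\min(l,m_j)w_j^2\le Cl^{2-2d}.$$
A second application of Hoeffding's inequality shows that we may take $D=Cl^{1-d}\sqrt{\log n}$, uniformly in $I$. By (5.4), $\Delta\le n^{-4\gamma}$ for some $\gamma>0$ and all large $n$. Take $x=n^{2\gamma}$.

Let $v_n=\lceil4\log_2n\rceil$. There are $O(n^4)$ dyadic intervals of length at least $2^{-v_n}$. By the Borel–Cantelli lemma, almost surely for large $n$, all of them satisfy
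$$\max_i|y_{ni}(I)|\le4n^{-2\gamma},\qquad V_n(I)\le C(|I|^\kappa+n^{-\gamma}).\tag{5.6}$$
Likewise, for every interval $I$ with rational endpoints, $V_n(I)\to\Gamma(I)$ and $\max_i|y_{ni}(I)|\to0$ almost surely. Polarization and Lindeberg's theorem give almost sure convergence of the finite-dimensional distributions of $B_n^*$ at rational points.

For tightness we use a chaining argument, as do Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998). Write $B_n^*(I)$ for the increment over $I$. By (5.6) and Bernstein's inequality, for $1\le v\le v_n$,
$$E^*\max_{I\text{ dyadic},\,|I|=2^{-v}}|B_n^*(I)|\le C\Big(\sqrt{v(2^{-\kappa v}+n^{-\gamma})}+vn^{-2\gamma}\Big).$$
The conditional densities are at most 2, so two observations lie within $n^{-4}$ of each other with probability $O(n^{-2})$. Almost surely, for large $n$, each dyadic interval of length $2^{-v_n}$ thus contains at most one observation. On such an interval the step function $B_n^*$ takes only its two endpoint values. Summing over the dyadic scales, we obtain
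$$\limsup_nE^*\|B_n^*\|_{2^{-v_0}}\le C\sum_{v\ge v_0}\sqrt v\,2^{-\kappa v/2}\quad\text{a.s.}$$
The right side tends to 0 as $v_0\to\infty$, which proves (i). □

### 5.3. Proof of Proposition 2.1.

First let $\sigma=0$. Let $\omega$ be a Haar distributed 2-adic integer, so that its digits $\omega_0,\omega_1,\dots$ are independent and fair. The map $\omega\mapsto\omega+1$ is ergodic. For $j\ge2$ put $u_j=(2j)!$, $v_j=(2j+1)!$ and
$$f_j(\omega)=(-1)^{\omega_{u_j}}I\big(\omega_s=0\text{ for }v_j\le s<v_j+\lfloor\log_2j\rfloor\big),\qquad X_i=\sum_{j\ge2}3^{-j}f_j(\omega+i).$$
The $f_j$ are independent and centered, and $1/j\le P(f_j\ne0)\le2/j$. The sum of $f_j(\omega+i)$ over any interval of values of $i$ is at most $2^{u_j}$ in modulus.

Define $j=j(n)$ by $2^{u_j/2}\le n<2^{u_{j+1}/2}$. Except with probability $n2^{-u_{j+1}}\to0$, the numbers $\omega+i$, $0\le i\le n$, have the same digits from position $u_{j+1}$ on. The terms of index above $j$ then add a constant $c=\sum_{s>j}3^{-s}f_s(\omega)$ to the whole sample.

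The terms of index below $j$ have interval sums at most $2^{u_{j-1}}=n^{o(1)}$. If $n>2^{v_j}$, the term of index $j$ also has interval sums $n^{o(1)}$. If $n\le2^{v_j}$, the digits from position $v_j$ on change at most once along the sample, so this term vanishes on the sample except with probability $4/j$.

With probability tending to 1, therefore,
$$V_n\le n^{o(1)}/l\to0,\qquad |\bar X_n-c|\le n^{-1+o(1)}.$$
The first bound gives (1.3) in probability with $\sigma=0$. Except with probability $\prod_{j<s\le j^2}(1-1/s)=1/j$, some $f_s(\omega)$ with $j<s\le j^2$ is nonzero. In that case $|c|\ge3^{-j^2}/2=n^{-o(1)}$, which proves the assertion about $\bar X_n$.

For $\sigma>0$, add $\sigma$ times an independent sequence of i.i.d. fair signs. This preserves ergodicity and changes $\bar X_n$ by $O_P(n^{-1/2})$. The added sequence satisfies (1.3) by Lemma 3.4, with $M=l$ and $D=C\sqrt{l\log n}$. □
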